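\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\sub}{\subseteq}
\title{\bf How Many Posterior Samples Does a Nearly Smallest Credible Region Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Siems, Hellmuth and Liebscher proved that smallest simultaneous credible regions for changepoints can be recovered asymptotically from posterior samples. We determine how many samples are needed when the coverage may fall short by $\eps$ and the reported region may have $b$ more time points than the $k$ of a smallest one. For $b<k$ and $\eps\to0$, the optimal number at fixed confidence has order $\lfloor k/(b+1)\rfloor\,\alpha/\eps^2$. Thus any fixed relative surplus removes $k$ from the leading term. At $b=k$ the exponent of $1/\eps$ drops from two to one, and for all $b\ge k$ we find the optimal number up to an absolute constant. If there are at most $r\le k$ changepoints, the drop occurs exactly at $b=r$. None of the bounds depends on the length of the time series.
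\end{abstract}

\section{Introduction}

A Bayesian changepoint analysis of a time series of length $n$ results in a random set $C\sub\{1,\dots,n\}$. Its distribution is hard to display, but often easy to sample from \cite{Fe}. Siems, Hellmuth and Liebscher \cite{SHL} proposed to summarise it by an element of
\[
\mathfrak R(\alpha,C)=\operatorname*{argmin}_{A\sub\{1,\dots,n\}}\{\#A\mid \Pb(C\sub A)\ge1-\alpha\},
\]
a smallest simultaneous $\alpha$ level credible region. Replacing the probability by the relative frequency among independent samples $S_1,\dots,S_m$ gives their \emph{Sample Based Problem} (SBP), with solution set $\mathfrak S(\alpha,S_{1:m})$. Their Theorem~1 says that $\mathfrak S(\alpha,S_{1:m})\sub\mathfrak R(\alpha,C)$ eventually almost surely, provided that some smallest region has coverage strictly above $1-\alpha$.

That theorem gives no sample size. General results on chance constraints \cite{LA}, minimum volume sets \cite{SN} and uniform convergence \cite{LLS} do give one. If smallest regions have $k$ points and a loss $\eps$ in coverage is tolerated, these results ask for at least of the order of $\alpha k/\eps^2$ samples.

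We show that this barrier comes from insisting on exactly $k$ points. Suppose that two disjoint configurations of $k$ changepoints are almost equally probable. Choosing the better one takes about $\eps^{-2}$ samples, but a region with room for both need not choose. More generally, $b$ spare points either increase the coverage noticeably, or the nearly optimal regions differ in only about $k/(b+1)$ independent choices. Theorem~\ref{main} turns these observations into upper and lower bounds. Along the way we obtain a finite sample form of the theorem of \cite{SHL}.

Section~\ref{sbp} states the main result and studies the convergence of SBP. Section~\ref{alt} compares it with earlier approaches. The upper bounds are proved in Section~\ref{upper} and the lower bounds in Section~\ref{lower}. Section~\ref{disc} discusses what remains open.

\section{The Sample Based Problem}\label{sbp}

Let $\cP$ be the distribution of $C$ and $\cP_m$ the empirical distribution of $S_1,\dots,S_m$. For a region $A$, let $M_A=\{s\sub\{1,\dots,n\}\mid s\not\sub A\}$ and put
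\[
L(A)=\cP(M_A),\qquad L_m(A)=\cP_m(M_A),\qquad \ell(k)=\min_{\#A\le k}L(A).
\]
The elements of $\mathfrak R(\alpha,C)$ have size $k(\alpha)=\min\{k\mid\ell(k)\le\alpha\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $K$ denotes a sufficiently large absolute constant that may differ between statements.

\begin{definition}
Fix $\alpha,\eps,\delta$ and integers $k\ge1$, $b\ge0$. Let $m^*(k,b)$ be the least $m$ such that, for every $n$, some possibly randomised estimator $\hat A=\hat A(S_{1:m})$ with $\#\hat A\le k+b$ satisfies
\[
\Pb\big(L(\hat A)\le\alpha+\eps\big)\ge1-\delta\qquad\text{for all $\cP$ with }k(\alpha)\le k .
\]
We call $b$ the \emph{surplus}. We define $m_r^*(k,b)$ in the same way, admitting only distributions with $\#C\le r$ almost surely.
\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that the following holds for all $0<\alpha\le9/10$, $0<\eps\le c\alpha$ and $0<\delta\le1/16$.
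\begin{enumerate}
\item[(i)] If $b<k$, $D=\lfloor k/(b+1)\rfloor$ and $\theta=1/(36D^2)$, then
\[
\frac{\alpha}{\eps^2}\Big(D+\log\frac1\delta\Big)\lesssim m^*(k,b)\lesssim
\frac{\alpha}{\eps^2}\Big(D+\log\frac1\delta+k\Big(\frac\eps\alpha\Big)^{\theta}\Big).
\]
\item[(ii)] If $b\ge k$, then
\[
m^*(k,b)\asymp\frac1\eps\Big(k+\frac{k\log(\alpha/\eps)}{\log(1+b/k)}+\log\frac1\delta\Big).
\]
\item[(iii)] Let $1\le r\le k$. The bounds in (i) hold for $m_r^*$ if $b<r$, and those in (ii) hold for $m_r^*$ if $b\ge k$. If $r\le b\le k$ and $\kappa=\binom br/\binom{k+b}r$, then
\[
\frac k\eps\lesssim m^*_r(k,b)\lesssim\frac1{\kappa\eps}\Big(k\log\frac{\alpha}{\kappa\eps}+\log\frac1\delta\Big).
\]
\end{enumerate}
\end{theorem}

For $b=0$ this is the familiar order $k/\eps^2$. The point of the theorem is the dependence on $b$. Corollary~\ref{adapt} gives a version of (i) in which $k$ need not be known.

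\subsection{Thin families}

We need a notion of dimension that tolerates exceptions of small probability.

\begin{definition}
Let $Q$ be a distribution on a finite set, $D\ge1$ an integer and $g\ge0$. A family $\cG$ of events is \emph{$(D,g)$-thin} under $Q$ if for all $G_0,\dots,G_{D+1}\in\cG$ there is an $i\ge1$ with $Q(G_i\setminus\bigcup_{j\ne i}G_j)\le g$. The union includes $j=0$.
\end{definition}

\begin{lemma}\label{thin}
Let $0\le b<k$ and $D=\lfloor k/(b+1)\rfloor$. Let $\cA$ consist of regions of size at most $k$ such that $Q(M_A)-Q(M_{A\cup B})\le g$ whenever $A\in\cA$ and $\#B\le b$. Then $\{M_A\mid A\in\cA\}$ is $(D,g)$-thin under $Q$. In particular, $\{M_A\mid\#A\le k\}$ is $(k,0)$-thin under every $Q$.
\end{lemma}
\begin{proof}
Given $A_0,\dots,A_{D+1}\in\cA$, the sets $B_i=(\bigcap_{j\ne i}A_j)\setminus A_i$, $i\ge1$, are disjoint subsets of $A_0$. As $(D+1)(b+1)>k$, some $B_i$ has at most $b$ points. Any $s$ contained in all $A_j$ with $j\ne i$ is contained in $A_i\cup B_i$. Hence $M_{A_i}\setminus\bigcup_{j\ne i}M_{A_j}\sub M_{A_i}\setminus M_{A_i\cup B_i}$, which has probability at most $g$. The last claim is the case $b=0$.
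\end{proof}

The next proof combines Dudley's random sampling argument \cite{Du} with a count in the manner of F\"uredi and Tuza \cite{FT}. It uses the skew set pair inequality \cite{Fr}: if pairs $(E_a,F_a)$ satisfy $\#E_a\le D$, $\#F_a\le h$, $E_a\cap F_a=\emptyset$, and $E_a\cap F_{a'}\ne\emptyset$ for $a<a'$, then there are at most $\binom{h+D}D$ pairs.

\begin{lemma}\label{pack}
Let $\cG$ be $(D,g)$-thin under $Q$, and let $\sigma>0$ bound $Q(G)$ for all $G\in\cG$. Let $0<u\le1$, $w=\lceil100/u\rceil$ and $g\le\sigma w^{-9D^2}$. Then any subfamily with pairwise distances $Q(G\triangle G')\ge u\sigma$ has fewer than $w^{2D}$ members.
\end{lemma}
\begin{proof}
Suppose that such a subfamily has exactly $N=w^{2D}$ members. Then $u\sigma\le1$, so $t=\lceil3\log N/(u\sigma)\rceil$ satisfies
\[
\sigma t\le 4u^{-1}\log N\le0.08\,Dw\log w\le w^{3D^2}/4 .
\]
Let $T$ be the set formed by $t$ independent draws from $Q$, and call $G\cap T$ the trace of $G$. Each of the following events has probability at most $1/4$.
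\begin{enumerate}
\item[(a)] Two members have the same trace. This has probability at most $N^2e^{-u\sigma t}\le1/N$.
\item[(b)] More than $N/2$ members have traces with more than $8\sigma t$ points. Here we apply Markov's inequality twice.
\item[(c)] For some members $G_0,\dots,G_{D+1}$, the set $T$ meets $G_i\setminus\bigcup_{j\ne i}G_j$ for every $i\ge1$. By thinness, this has probability at most $N^{D+2}tg\le w^{6D^2}tg\le1/4$.
\end{enumerate}
Fix a $T$ for which none occurs. There are at least $N/2$ distinct traces $F_1,F_2,\dots$ of size at most $h=\lfloor8\sigma t\rfloor$. Order them by nondecreasing size, so that no later one is contained in an earlier one. Choose an inclusion-minimal $E_a\sub T\setminus F_a$ that meets all $F_{a'}$ with $a'>a$. Each point of $E_a$ is then the only point of $E_a$ in some later trace. If $\#E_a>D$, then $D+1$ of these traces, with $F_a$ as the trace of $G_0$, give event (c). Hence $\#E_a\le D$, and
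\[
N/2\le\binom{h+D}{D}\le\big(e(1+h/D)\big)^D .
\]
Taking $D$th roots gives $w^2\le2e(1+0.64\,w\log w)$, which is false for $w\ge100$.
\end{proof}

\begin{lemma}\label{rad}
Let $Q$ be the empirical distribution of fixed $s_1,\dots,s_m$. Let $\cG$ be both $(k,0)$-thin and $(D,g)$-thin under $Q$, with $Q(G)\le\sigma$ throughout. For independent uniform signs $\xi_i$ and $\theta=1/(36D^2)$,
\[
\E\max_{G\in\cG}\Big|\frac1m\sum_{i=1}^m\xi_i\mathbf 1_G(s_i)\Big|\lesssim\sqrt{\frac\sigma m}\,\Big(\sqrt D+\sqrt k\,(g/\sigma)^\theta\Big).
\]
\end{lemma}
\begin{proof}
Let $N(v)$ be the covering number of $\cG$ in $L^2(Q)$ at radius $v\sqrt\sigma$. Dudley's entropy bound \cite[Chapter 13]{BLM} shows that the left side is $\lesssim\sqrt{\sigma/m}\int_0^1\sqrt{\log(1+N(v))}\,dv$. By Lemma~\ref{pack} with $u=v^2$, we have $\log(1+N(v))\le2k\log(101/v^2)$ for all $v\le1$. The same holds with $D$ in place of $k$ when $v>v_0=\min\{1,11(g/\sigma)^{2\theta}\}$. The integral over $(v_0,1]$ is thus $\lesssim\sqrt D$. By Cauchy--Schwarz, the integral over $(0,v_0]$ is $\lesssim\sqrt{kv_0}$.
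\end{proof}

\subsection{The speed of convergence}

We use two standard facts about $Z=\max_{G\in\cG}|\cP_m(G)-\cP(G)|$ for a fixed family with $\cP(G)\le\sigma$; see \cite[Chapters 11 and 12]{BLM}. By symmetrisation, $\E Z$ is at most twice the expectation, over the samples, of the left side in Lemma~\ref{rad}. By Talagrand's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{tal}
Z\lesssim\E Z+\sqrt{\sigma x/m}+x/m .
\end{equation}
Suppose that $\cG\sub\{M_A\mid\#A\le k\}$ with $k\ge1$. Since $\cP_m(G)\le\sigma+Z$, Lemmas~\ref{thin} and~\ref{rad} and Jensen's inequality give $\E Z\lesssim\sqrt{(\sigma+\E Z)k/m}$. Therefore
\begin{equation}\label{mean}
\E Z\lesssim\sqrt{\sigma k/m}+k/m .
\end{equation}

\begin{lemma}\label{unif}
With probability at least $1-\delta$, all regions $A$ satisfy
\[
\big|\sqrt{L_m(A)}-\sqrt{L(A)}\big|\le\rho(\#A),\qquad\text{where }\rho(k)=K\sqrt{(k+\log(e/\delta))/m}.
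\]
\end{lemma}
\begin{proof}
If $L(A)=0$, then $L_m(A)=0$ almost surely. Divide the other regions of size $k$ into the bands $4^{-i-1}<L(A)\le4^{-i}$, $i\ge0$. At most $2(k+1)$ bands are nonempty. Otherwise, bands of equal parity would supply $A_0,\dots,A_{k+1}$ with $L(A_{t+1})>4L(A_t)$. For $t\ge1$ we would get
\[
L(A_0\cap\dots\cap A_{t-1})\le\sum_{s<t}L(A_s)<L(A_t)\le L(A_0\cap\dots\cap A_t),
\]
so the intersections would shrink strictly $k+1$ times, although $\#A_0=k$.

Apply \eqref{tal} with $x=k+2+\log(1/\delta)$ to each nonempty band, and \eqref{mean} with $\max\{k,1\}$. The total failure probability is at most $\delta\sum_{k\ge0}2(k+1)e^{-k-2}<\delta$. Outside this event, $|L_m(A)-L(A)|\lesssim\sqrt{L(A)y}+y$ with $y=(\#A+\log(e/\delta))/m$. The claim follows by treating $L(A)\ge y$ and $L(A)<y$ separately.
\end{proof}

This contains Theorem~1 of \cite{SHL}. Let $A^*\in\mathfrak R(\alpha,C)$ have size $k$ and $\alpha_-=L(A^*)<\alpha$. Let $\alpha_+$ be the least value above $\alpha$ that $L$ takes on regions of size at most $k$, or $\infty$ if there is none. Suppose that
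\[
\rho(k)<\min\{\sqrt\alpha-\sqrt{\alpha_-},\ \sqrt{\alpha_+}-\sqrt\alpha\}.
\]
On the event of Lemma~\ref{unif}, $A^*$ is feasible for SBP. Every solution then has size at most $k$ and $L<\alpha_+$, so it lies in $\mathfrak R(\alpha,C)$. Taking $\delta=m^{-2}$ and applying the Borel--Cantelli lemma gives the almost sure statement.

\section{Alternative approaches}\label{alt}

\subsection{Uniform convergence}

SBP is a sample approximation of a chance constrained program. The union bound of Luedtke and Ahmed \cite{LA}, restricted to regions of size at most $k$, asks for about $(k\log(en/k)+\log(1/\delta))/\eps^2$ samples. It is also a minimum volume set problem in the sense of Scott and Nowak \cite{SN}, for a class of VC dimension at most $k$. The relative error bound of Li, Long and Srinivasan \cite{LLS} therefore gives $\alpha(k\log(e/\alpha)+\log(1/\delta))/\eps^2$.

Lemma~\ref{unif} only removes the factor $\log(e/\alpha)$. Savings of this kind are known for intersection-closed classes in the realisable case \cite{Ha}, and band by band for homogeneous halfplanes \cite{KL}. The larger savings in Theorem~\ref{main} cannot come from estimating the coverage of all plausible regions to within $\eps$, because that would also solve the case $b=0$.

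\subsection{Enlarged solutions}

Gollapudi, Kollias, Munagala and Vijayaraghavan \cite{GKMV} study the same optimisation problem in conformal prediction. For given weights they find, in polynomial time, a region that misses at most $\alpha+\eps$ with a surplus of $\alpha k/\eps$. Xie and Ahmed \cite{XA} give related guarantees for covering problems. There the surplus reduces the running time, whereas here it reduces the number of samples.

The closest precedent for part (ii) is due to Bhaskara, Gollapudi, Im, Kollias and Munagala \cite{BGIKM}. They show that an online learner who receives the better of two chosen experts has bounded expected regret. With regions as experts, this gives a union of two regions with $\E L\le\ell(k)+O(k\log(en/k)/m)$. That bound depends on $n$. It also gives no tail bound by itself, since $L-\ell(k)$ can be negative. The idea that two choices permit a fast rate is theirs. Our way of obtaining high probability, by completing an empirical optimum greedily, is modelled on Audibert's star algorithm for regression \cite{Au}.

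\section{Regions with a surplus in more detail}\label{upper}

In this section we only assume $0<\eps\le\alpha$ and $0<\delta<1$, and we write $x=\log(e/\delta)$.

\subsection{A surplus smaller than $k$}

Let $b<k$, let $D$ and $\theta$ be as in Theorem~\ref{main}, and suppose that
\begin{equation}\label{size}
m\ge K\frac\alpha{\eps^2}\big(D+x+k(\eps/\alpha)^\theta\big).
\end{equation}
Then $\nu=(k+x)/(\alpha m)$ is at most $K^{-1}(\eps/\alpha)^{2-\theta}$. By Lemma~\ref{unif} there is an absolute constant $K_1\ge1$ such that, for $\eta=K_1\alpha\sqrt\nu$ and with probability at least $1-\delta/3$,
\begin{equation}\label{crude}
|L_m(A)-L(A)|\le\eta/2\quad\text{whenever }\#A\le2k\text{ and }\min\{L(A),L_m(A)\}\le3\alpha .
\end{equation}
We take $K\ge K_1^2$, so that $\eta\le\alpha$. The accuracy $\eta$ may be much worse than $\eps$. It improves on those regions that the surplus cannot help, namely
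\[
\cA=\big\{A\bigm|\#A\le k,\ L(A)\le\min\{3\alpha,\ \ell(k+b)+2\eta\}\big\}.
\]

\begin{lemma}\label{flat}
Under \eqref{size}, with probability at least $1-\delta/3$, all $A\in\cA$ satisfy $|L_m(A)-L(A)|\le\eps/4$.
\end{lemma}
\begin{proof}
Let $Z$ be the maximum of $|L_m-L|$ over $\cA$, and $Z'$ its maximum over all regions with $\#A\le2k$ and $L(A)\le3\alpha$. By \eqref{mean}, $\E Z'\lesssim\eta\le\alpha$. If $A\in\cA$ and $\#B\le b$, then $L(A)-L(A\cup B)\le2\eta$. Consequently
\[
L_m(A)-L_m(A\cup B)\le g:=2\eta+2Z',\qquad L_m(A)\le\sigma:=3\alpha+Z'.
\]
By Lemma~\ref{thin}, the fixed family $\{M_A\mid A\in\cA\}$ is $(k,0)$-thin and $(D,g)$-thin under $\cP_m$. Apply Lemma~\ref{rad} conditionally on the samples. Both $\sigma^{1/2}$ and $\sigma^{1/2-\theta}g^\theta$ are concave in $(\sigma,g)$, so symmetrisation and Jensen's inequality give
\[
\E Z\lesssim\sqrt{\alpha/m}\,\big(\sqrt D+\sqrt k\,(\eta/\alpha)^\theta\big)\lesssim\sqrt{\alpha D/m}+\alpha\nu^{(1+\theta)/2}.
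\]
Since $(2-\theta)(1+\theta)\ge2$, both terms are at most $\eps/\sqrt K$. So are $\sqrt{\alpha x/m}$ and $x/m$. Now use \eqref{tal} and take $K$ large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}(i)]
Let $\hat A_1$ and $\hat A_2$ minimise $L_m$ among the regions of size at most $k$ and $k+b$, respectively. Draw $m$ further samples and report the candidate that covers more of them.

Assume the events in \eqref{crude} and Lemma~\ref{flat}. Since $\ell(k)\le\alpha$, we have $L(\hat A_1)\le\ell(k)+\eta$ and $L(\hat A_2)\le\ell(k+b)+\eta$. If $\ell(k+b)+\eta\le\ell(k)$, then $L(\hat A_2)\le\ell(k)$. Otherwise $\cA$ contains both $\hat A_1$ and a region attaining $\ell(k)$, so $L(\hat A_1)\le\ell(k)+\eps/2$. Both candidates have $L\le2\alpha$. By Bernstein's inequality, the new samples estimate both values to within $\eps/4$ with probability at least $1-\delta/3$. The reported region then has $L\le\ell(k)+\eps$.
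\end{proof}

\subsection{Regions of unknown size}

In the setting of \cite{SHL} only the level is given. The size can be read from SBP itself.

\begin{corollary}\label{adapt}
Let $0<\gamma\le1$. There is an estimator, depending only on $\alpha,\eps,\gamma$ and the samples, that satisfies $L(\hat A)\le\alpha+\eps$ and $\#\hat A\le(1+\gamma)k(\alpha)$ with probability at least $1-\delta$ whenever
\[
m\ge K\frac\alpha{\eps^2}\Big(\frac1\gamma+\log\frac e\delta+k(\alpha)\Big(\frac\eps\alpha\Big)^{\gamma^2/324}\Big).
\]
\end{corollary}
\begin{proof}
Put $f(k)=k+\lfloor\gamma k/3\rfloor$. The surplus $b=f(k)-k$ gives $D\le3/\gamma$ and $\theta\ge\gamma^2/324$. Thus a quarter of the samples satisfies \eqref{size}, with $\eps/2$ and $\delta/4$, for every $1\le k\le2k(\alpha)$ and every level in $[\alpha,2\alpha]$.

Solve SBP at level $\alpha+\eps/4$ on half of the samples, and let $\hat k$ be the optimal size. By Bernstein's inequality for one smallest region, $\hat k\le k(\alpha)$ with probability at least $1-\delta/4$.

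We claim that $\ell(f(\hat k))\le\alpha+\eps/2$ with probability at least $1-\delta/4$. Let $k_0$ be the largest integer with $\ell(f(k_0))>\alpha+\eps/2$. If there is none, the claim is trivial. Otherwise $k_0<k(\alpha)$, and we must show $\hat k>k_0$. For $k_0=0$ this is a binomial tail bound for $A=\emptyset$. For $k_0\ge1$, assume the events in \eqref{crude} and Lemma~\ref{flat} with $k=k_0$. A feasible region $A$ of size at most $k_0$ has $L(A)\le\alpha+\eps/4+\eta/2$, so $A\in\cA$. But then $L(A)\le\alpha+\eps/2<\ell(f(k_0))$, which is impossible.

If $\hat k=0$, report $\emptyset$. Otherwise apply the preceding estimator to the remaining samples, with size $f(\hat k)$, level $\alpha+\eps/2$ and tolerance $\eps/2$. Its output has at most $f(f(\hat k))\le(1+\gamma)k(\alpha)$ points.
\end{proof}

\subsection{A surplus of at least $k$}

Fix $A^*$ with $\#A^*\le k$ and $L(A^*)\le\alpha$. For a region $U$ put
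\[
p(U)=\Pb(C\sub A^*,\,C\not\sub U),\qquad q(U)=\Pb(C\sub U,\,C\not\sub A^*),
\]
and let $X(U)$ and $Y(U)$ count the samples in these two events. We have $L(U)=L(A^*)+p(U)-q(U)$, so it suffices to ensure $p(U)-q(U)\le\eps$. The quantities $p(U)$ and $X(U)$ depend only on $T=U\cap A^*$, which has at most $2^k$ values. We control $Y(U)$ by sample compression \cite{LW}.

\begin{lemma}\label{comp}
Let $j\ge1$ be an integer, $\alpha m\ge k$ and $q_0\in[0,1]$. The probability that some $U$ has $\#U\le jk$, $q(U)\le q_0$ and $Y(U)\ge y+jk$ is at most $(e\alpha m/k)^{jk}\,\Pb(\mathrm{Bin}(m,q_0)\ge y)$.
\end{lemma}
\begin{proof}
The union $U'$ of the samples counted by $Y(U)$ is already the union of at most $jk$ of them. It has $q(U')\le q_0$ and $Y(U')=Y(U)$. For a fixed index set $I$, the probability that $S_i\not\sub A^*$ for all $i\in I$ is at most $\alpha^{\#I}$. Condition on these samples. If their union $U'$ has $q(U')\le q_0$, the contribution of the other samples to $Y(U')$ is stochastically at most $\mathrm{Bin}(m,q_0)$. Finally,
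$\sum_{i\le jk}\binom mi\alpha^i\le(\alpha m/k)^{jk}\sum_ik^i/i!\le(e\alpha m/k)^{jk}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}(ii)]
Let $j=\lfloor1+b/k\rfloor\ge2$. For $i=1,\dots,j$, choose $A_i$ of size at most $k$ to maximise the number $z_i$ of samples that are contained in $A_i$ but in none of $A_1,\dots,A_{i-1}$. Report $U=A_1\cup\dots\cup A_j$.

We have $z_1\ge\dots\ge z_j$. As $A^*$ is a candidate in every step, it contains at most $z_1$ samples and $X(U)\le z_j$. Hence $Y(U)-X(U)\ge z_2+\dots+z_j\ge(j-1)X(U)$, that is,
\begin{equation}\label{gain}
Y(U)\ge jX(U).
\end{equation}

Let $m\eps\ge12k$, and fix $T\sub A^*$ with $p=p(T)>\eps$. Chernoff's bounds give
\[
\Pb\big(X(T)<\tfrac34mp\big)\le e^{-m\eps/32},\qquad
\Pb\big(\mathrm{Bin}(m,p)\ge\tfrac23jmp\big)\le e^{-c_1m\eps j\log j}
\]
for an absolute $c_1>0$, because $\beta\log\beta-\beta+1\gtrsim j\log j$ for $\beta=2j/3\ge4/3$. Note that $\frac23jmp+jk\le\frac34jmp$. Suppose that $p(U)-q(U)>\eps$ and $U\cap A^*=T$. By \eqref{gain}, either $X(T)<\frac34mp$, or the event of Lemma~\ref{comp} occurs with $q_0=p$ and $y=\frac23jmp$. The failure probability is therefore at most
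\[
2^k\Big(e^{-m\eps/32}+\exp\big(jk\log(e\alpha m/k)-c_1m\eps j\log j\big)\Big).
\]
With $t=m\eps/k$ we have $\log(e\alpha m/k)=1+\log t+\log(\alpha/\eps)$. This is at most $\frac12c_1t\log j$ once $t\ge K(1+\log(\alpha/\eps)/\log j)$. If also $m\eps\ge K(k+x)$, the failure probability is at most $\delta$. It remains to note that $\log j\ge\frac12\log(1+b/k)$.
\end{proof}

\subsection{A bounded number of changepoints}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}(iii)]
Since $m_r^*\le m^*$, only the case $r\le b\le k$ remains. Report a minimiser $U$ of $L_m$ among the regions of size at most $k+b$. Let $B$ be a uniformly chosen $b$-element subset of $U\setminus A^*$, or the whole of $U\setminus A^*$ if that set is smaller. Each sample counted by $Y(U)$ is contained in $A^*\cup B$ with probability at least $\kappa$. As $U$ covers at least as many samples as every $A^*\cup B$, we obtain
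\begin{equation}\label{gain2}
X(U)\le(1-\kappa)Y(U).
\end{equation}

Put $\zeta=\kappa/2\le1/4$. For a binomial variable $V$ with mean $\mu$, the events $V\ge(1+\zeta)\mu+z$ and $V\le(1-\zeta)\mu-z$ each have probability at most $e^{-\zeta z}$. This follows from $\E e^{tV}\le e^{\mu(t+t^2)}$ with $t=\pm\zeta$. Let $z=m\eps/4\ge2k$. For each $T\sub A^*$ with $p(T)>\eps$, apply the lower tail bound to $X(T)$, and Lemma~\ref{comp} with $j=2$ and $q_0=p(T)-\eps$. Outside an event of probability at most $2^{k+1}(e\alpha m/k)^{2k}e^{-\kappa m\eps/8}$, the inequality $p(U)-q(U)>\eps$ then implies
\[
X(U)>(1-\zeta)mp(U)-m\eps/4,\qquad Y(U)<(1+\zeta)m(p(U)-\eps)+m\eps/2 .
\]
Since $(1-\kappa)(1+\zeta)\le1-\zeta$ and $1-\zeta\ge3/4$, these contradict \eqref{gain2}. The exceptional probability is at most $\delta$ when $\kappa m\eps\ge K(k\log(e\alpha/(\kappa\eps))+x)$.
\end{proof}

\section{Examples that require many samples}\label{lower}

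We return to the assumptions of Theorem~\ref{main}, with $c$ small. Each example is a family of distributions $\cP_v$ with regions $A_v$ of size $k$. It has three parts, supported on disjoint sets of time points.
\begin{itemize}
\item The \emph{informative} part has mass $a\le\alpha/100$, of which $A_v$ misses $a_0$. The numbers $a$ and $a_0$ do not depend on $v$.
\item Mass $\alpha-a_0$ is spread evenly over so many singletons outside the $A_v$ that any $k+b$ of them carry mass at most $\eps$.
\item The remaining mass, at least $0.09$, lies on one set $W$ that is contained in every $A_v$.
\end{itemize}
Then $L(A_v)=\alpha$. Call $\hat A$ \emph{successful} if $L(\hat A)\le\alpha+\eps$. A successful region of size at most $k+b$ contains $W$ and misses informative mass at most $a_0+2\eps$. The information inequalities below can be found in \cite[Chapter 2]{Ts}.

\subsection{Competing blocks}

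\begin{proof}[Proof of the lower bound in Theorem~\ref{main}(i)]
Take $2D$ disjoint blocks $s_{i,+},s_{i,-}$, $1\le i\le D$, of size $b+1$, and let $\#W=k-D(b+1)\le b$. Put $a=\alpha/100$ and $\tau=32\eps/a\le1/2$. For $v\in\{-1,1\}^D$, give $s_{i,\pm}$ the mass $a(1\pm v_i\tau)/(2D)$. Let $A_v$ be the union of $W$ and the $D$ heavy blocks.

A successful $\hat A$ contains $W$ and hence at most $D$ blocks. If it misses $H$ heavy blocks, it contains at most $H$ light ones. Thus $a\tau H/D\le2\eps$, which means $H\le D/16$. Put $\hat v_i=1$ if $s_{i,+}\sub\hat A$ and $\hat v_i=-1$ otherwise. On success, $\hat v$ has at most $2H\le D/8$ wrong coordinates. The expected number of wrong coordinates is therefore at most $D/8+\delta D\le3D/16$.

Changing one coordinate of $v$ gives the Kullback--Leibler divergence $\frac{a\tau}D\log\frac{1+\tau}{1-\tau}\le4a\tau^2/D$ per sample. If $m\le D/(8a\tau^2)$, Pinsker's inequality bounds the total variation distance between the two laws of $S_{1:m}$ by $1/2$. By Assouad's lemma, the expected number of wrong coordinates is then at least $D/4$ for some $v$. Hence $m>D/(8a\tau^2)\gtrsim\alpha D/\eps^2$.

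A successful region also distinguishes $v$ from $-v$, whose divergence is at most $4a\tau^2$ per sample. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-4ma\tau^2}$, so $m\gtrsim\alpha\log(1/\delta)/\eps^2$.
\end{proof}

\subsection{Hidden time points}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}(ii)]
Let $\lambda=1+b/k\ge2$ and $W=\emptyset$. Take $k$ disjoint groups of $N$ time points. A uniformly random $v$ marks one point in each group, and $A_v$ is the set of marked points. Each marked singleton has mass $\pi=16\eps/k$, so that $2\eps=\pi k/8$.

First let $N=\lceil4\lambda\rceil$ and give the unmarked points of the groups mass zero. Success requires at least $7k/8$ marked points in $\hat A$. On average at most $16\eps m$ marked points appear in the samples. Given the samples, each other marked point is uniform in its group, so $\hat A$ contains on average at most $\lambda k/N\le k/4$ of those. Hence $16\eps m+k/4\ge\frac{15}{16}\cdot\frac78k$, and $m\gtrsim k/\eps$. Moreover, with probability $(1-16\eps)^m$ no marked point appears. Success then has conditional probability at most $2/7$ by Markov's inequality. Thus $\delta\ge\frac57(1-16\eps)^m$, and $m\gtrsim\log(1/\delta)/\eps$.

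Now let $N=\lfloor\lambda\alpha/(800\eps)\rfloor$ and give each unmarked singleton in the groups mass $\pi/(4\lambda)$. Then $a\le16\eps+\alpha/200\le\alpha/100$. The unmarked points in $\hat A$ carry informative mass at most $\pi k/4$. A successful region therefore misses at most $3k/8$ marked points and contains at least $j=\lceil k/2\rceil$. For a region chosen independently of $v$, this has probability at most
\[
(\lambda k/N)^j/j!\le(2e\lambda/N)^{k/2}\le(\eps/\alpha)^{k/4}.
\]
The average $\bar\cP$ of the $\cP_v$ gives every singleton in the groups mass at least $\pi/(4\lambda)$. So the divergence of $\cP_v$ from $\bar\cP$ is at most $16\eps\log(4\lambda)$. Compare the joint law of $(v,\hat A)$ with the one obtained from samples of $\bar\cP$ drawn independently of $v$. The data processing inequality, as in the proof of Fano's lemma, gives
\[
\tfrac{15}{16}\cdot\tfrac k4\log(\alpha/\eps)\le16m\eps\log(4\lambda)+\log2 .
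\]
Hence $m\gtrsim k\log(\alpha/\eps)/(\eps\log\lambda)$. The three bounds together prove the claim.
\end{proof}

The first example has $\#C\le b+1$ and the second has $\#C\le1$. Since $m_r^*(k,b)$ is nonincreasing in $b$, they also give the lower bounds in (iii). This completes the proof of Theorem~\ref{main}.

\section{Discussion}\label{disc}

The consistency theorem of \cite{SHL} asks for a region of exactly the smallest size, and Theorem~\ref{main} shows what this costs. As $\eps\to0$ at fixed confidence, $b<k$ spare points divide the worst case sample size by about $b+1$. The rate changes as soon as the surplus can hold one complete configuration of changepoints.

The results have three limitations. First, the two bounds in (i) agree only when $k(\eps/\alpha)^\theta\lesssim D+\log(1/\delta)$, which can require a very small $\eps$. We have not determined $m^*(k,b)$ for all moderate $\eps$ when $0<b<k$, nor the best dependence on $r$ in (iii). Second, the lower bounds concern arbitrary random sets, and a particular changepoint model may need fewer samples. Third, the estimators solve instances of SBP exactly, which is NP-hard \cite[Theorem 2]{SHL}. Lemma~\ref{unif}, however, holds for all regions at once, so it also bounds the coverage of the regions found by the greedy heuristic of \cite{SHL} or by the algorithm of \cite{GKMV}.

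\end{document}
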